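\documentclass[12pt, a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thm*}{Theorem}
\numberwithin{equation}{section}

\begin{document}
\title{The Lipschitz Constant of Perturbed Anonymous Games: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peretz, Schreiber and Schulte-Geers described the worst-case Lipschitz constant $\lambda(n,k,\delta)$ of $\delta$-perturbed anonymous games with $n$ players and $k$ actions. They found its exact value for $k\geq 3$ and for $k=2$ with $n$ even, two-sided bounds for $k=2$ with $n$ odd, and its sharp asymptotics as $n\delta/k\to\infty$. We give a shorter proof of these results. For $k\geq 3$, conditioning on the players who do not toss a fair coin gives the upper bound and the case of equality at once. The asymptotics, for all $k\geq 2$, then come from one application of Stirling's formula to a random number of coins. The proof needs no coupling, no reflection principle and no local limit theorem for Poisson Binomial variables.
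\end{abstract}

\section{Introduction}
A game has a small Lipschitz constant when no player can move another player's payoff by much. Such games have robust equilibria and approximate equilibria in pure strategies \cite{kalai04,azrieli-shmaya13}. Peretz, Schreiber and Schulte-Geers \cite{pss22} determined how large the constant can be in a perturbed anonymous game. This note gives a short, self-contained proof of their results (Theorems~\ref{theorem: k=3}, \ref{theorem: k=2} and \ref{theorem:main}).

With a continuum of anonymous players, a pure equilibrium exists \cite{schmeidler73}. With finitely many, even an approximate one may be missing, since a payoff can depend sharply on a head count. The remedy is to let each player \emph{tremble}: with probability $\delta$ her action is replaced by a uniformly random one. Trembles blur the head counts and so reduce the Lipschitz constant. The resulting statement on equilibria is recalled in Theorem~\ref{theorem: approximate nash}.

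To see how much blur there is, think of an election. An observer sees only the tally, and wants to know whether a certain voter chose candidate 1 or candidate 2. Call any other voter a \emph{coin} if she trembles and lands on one of these two candidates. Suppose we help the observer by revealing the tally of the other voters who are not coins. What remains is one ballot hidden among a Binomial number of fair coin tosses, which is easy to analyse. If all the other voters intended to vote for a third candidate, then our help was worthless, because the observer could have read it off the tally. This proves the formula for $k\geq 3$ actions, upper and lower bound together.

The formula comes out as the average of a normalised central binomial coefficient over the number of coins. For two actions and an even number of players the answer is an average of the same kind, with the coins tossed in pairs. One estimate of such averages gives the asymptotics in every case.

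Bounds on the Lipschitz constant of perturbed anonymous games were first obtained for algorithmic purposes, by Goldberg and Turchetta \cite{goldberg-turchetta17} for two actions and by Cheng, Diakonikolas and Stewart \cite{cheng-et-al17} in general. The only earlier proof of the sharp results that we know is that of \cite{pss22}. For $k\geq 3$ it builds an adaptive coupling of two count processes, applies the reflection principle, and proves the lower bound by a separate argument. For the asymptotics it imports Platonov's local normal approximation of Poisson Binomial laws, and then treats separately the walks to which that approximation does not apply. We dispense with all of these steps. Apart from the Chebyshev and Cauchy--Schwarz inequalities, our proofs of Theorems~\ref{theorem: k=3}--\ref{theorem:main} use only Stirling's formula.

The ingredients have precedents, and the contribution is the shorter proof that they combine into. From \cite{pss22} we keep the reduction to total variation, the extremal profiles and, in a shortened form, the Cauchy--Schwarz argument for $k=2$. Averaging over a Binomial number of steps also appears there, for walks of rate above $\frac12$. Conditioning on those who answer at random is a standard device in differential privacy: see the privacy blanket of Balle, Bell, Gasc\'on and Nissim \cite{bbgn19} and, closest to our coins, the clones of Feldman, McMillan and Talwar \cite{fmt21,fmt23}. The first identity of Lemma~\ref{lemma: coins} is in Mattner and Roos \cite[Eq.~(24)]{mattner-roos07}. The pairs of coins behind the second are used by Ju\v{s}kevi\v{c}ius and Kurauskas \cite[proof of Lemma~8]{jk19}, whose balancing lemma contains the extremality of the balanced profile for $k=2$ and $n$ even. Everything we need from these works is proved below.

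\section{Definitions and results}
We follow the notation of \cite{pss22}. Throughout, $n,k\geq 2$ are integers, $[k]=\{1,\ldots,k\}$ and $0<\delta<1$.

\subsection{Lipschitz constant}
A game with $n$ players and $k$ actions is a map $g\colon[k]^n\to[0,1]^n$, whose coordinate $g_i$ is the payoff of player $i$. Its Lipschitz constant $\lambda(g)$ is the largest value of $|g_i(a)-g_i(b)|$ over players $i$ and profiles $a,b$ that differ in exactly one coordinate, other than the $i$th.

\subsection{Perturbation}
Given a profile $a$, the random profile $a^\delta$ is obtained as follows. Each player independently trembles with probability $\delta$, in which case her action is replaced by an independent uniform draw from $[k]$. The perturbed game is $g^\delta(a)=E[g(a^\delta)]$.

\subsection{Anonymous games}
Let $e_1,\ldots,e_k$ be the standard basis of $\mathbb Z^k$. The \emph{count vector} of a profile $a$, of any length, is $N(a)=\sum_i e_{a_i}$. A game is \emph{anonymous} if each $g_i(a)$ depends only on $a_i$ and on the count vector $N(a_{-i})$ of the opponents. We write
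\[
\lambda(n,k,\delta)=\max_g\lambda(g^\delta),
\]
where $g$ ranges over the anonymous games with $n$ players and $k$ actions.

\subsection{Symmetric random walk on the integers}
For $0<r\leq 1$, let $S^r_m$ be the sum of $m$ independent steps, each equal to $+1$ or $-1$ with probability $r/2$ each, and to $0$ otherwise. In particular, $S^r_0=0$.

\subsection{The results}
The four theorems below are due to \cite{pss22}. The first settles the case of three or more actions.
\begin{thm}\label{theorem: k=3}
If $k\geq 3$, then
\[
\lambda(n,k,\delta)=(1-\delta)P\left(S_{n-2}^{2\delta/k}\in\{0,1\}\right).
\]
\end{thm}

With two actions, the parity of the number of players matters.
\begin{thm}\label{theorem: k=2}
Write $\lambda_n=\lambda(n,2,\delta)$. For every integer $j\geq 1$,
\[
\lambda_{2j}=(1-\delta)P\left(S_{j-1}^{\delta(1-\delta/2)}=0\right)
\quad\text{and}\quad
\lambda_{2j+2}\leq\lambda_{2j+1}\leq\sqrt{\lambda_{2j}\lambda_{2j+2}}.
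\]
\end{thm}

In the next theorem the parameters may vary in any way, subject to the stated limit.
\begin{thm}\label{theorem:main}
If $k\geq 3$ and $n\delta/k\to\infty$, then
\[
\lambda(n,k,\delta)=(1+o(1))\,(1-\delta)\sqrt{\frac{k}{\pi n\delta}}.
\]
If $n\delta\to\infty$, then
\[
\lambda(n,2,\delta)=(1+o(1))\,\frac{1-\delta}{\sqrt{\pi n\delta(1-\delta/2)}}.
\]
\end{thm}

For completeness we include the application to equilibria. As in \cite{pss22}, it is deduced from a theorem of Azrieli and Shmaya, and we claim no simplification of this step.
\begin{thm}\label{theorem: approximate nash}
If $\epsilon\geq\delta+2k\lambda(n,k,\delta)$, then every anonymous game with $n$ players and $k$ actions has an $\epsilon$-Nash equilibrium of the form $a^\delta$, with $a\in[k]^n$. Such an equilibrium exists for some $\epsilon,\delta=\mathcal O(kn^{-1/3})$ that depend only on $n$ and $k$.
\end{thm}

\section{Preliminaries}
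\subsection{Shifting a sum of Bernoulli variables}
The total variation distance between discrete random variables is
\[
d_{TV}(X,Y)=\sum_x\bigl(P(X=x)-P(Y=x)\bigr)^+=\max_{0\leq f\leq 1}\bigl|E[f(X)]-E[f(Y)]\bigr|.
\]
Applying the same map to $X$ and $Y$ cannot increase this distance. If the map is injective on the values that $X$ and $Y$ take, the distance is unchanged. The following fact is classical.

\begin{lem}\label{lemma: shift}
If $X$ is a finite sum of independent Bernoulli variables, then $d_{TV}(X,X+1)=\max_t P(X=t)$.
\end{lem}
\begin{proof}
Say that $p\colon\mathbb Z\to[0,1]$ peaks at $s$ if it is non-decreasing on $t\leq s$ and non-increasing on $t\geq s$. Adding a $\mathrm{Bernoulli}(q)$ variable turns such a mass function into $(1-q)p(t)+qp(t-1)$. This is non-decreasing on $t\leq s$ and non-increasing on $t\geq s+1$, so it peaks at $s$ or at $s+1$. By induction from the empty sum, the mass function $p$ of $X$ peaks at some $s$. Then $\sum_t(p(t)-p(t-1))^+$ telescopes to $p(s)$.
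\end{proof}

\subsection{A random number of fair coins}
Let
\[
\beta_j=2^{-j}\binom{j}{\lceil j/2\rceil}
\]
be the largest point probability of $\mathrm{Binomial}(j,\frac12)$. Both probabilities in Theorems~\ref{theorem: k=3} and \ref{theorem: k=2} are averages of these numbers.

\begin{lem}\label{lemma: coins}
For every $m\geq 0$,
\begin{align}
P(S_m^r\in\{0,1\})&=E[\beta_J], &&J\sim\mathrm{Binomial}(m,r), && 0<r\leq 1,\label{equation: single}\\
P(S_m^r=0)&=E[\beta_{2J}], &&J\sim\mathrm{Binomial}(m,2r), && 0<r\leq\tfrac12.\label{equation: pairs}
\end{align}
\end{lem}
\begin{proof}
For \eqref{equation: single}, at each step toss a fair coin with probability $r$, moving up on heads and down on tails. If $j$ coins are tossed, the walk ends in $\{0,1\}$ exactly when $\lceil j/2\rceil$ of them show heads.

For \eqref{equation: pairs}, at each step toss two fair coins with probability $2r$, moving up on two heads and down on two tails. If $2j$ coins are tossed, the walk ends at $0$ exactly when $j$ of them show heads.
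\end{proof}

\begin{lem}\label{lemma: average}
Let $J$ be a non-negative integer random variable with mean $\mu\geq 1$ and variance at most $2\mu$. Then, with an absolute implied constant,
\[
E[\beta_J]=\sqrt{\frac{2}{\pi\mu}}+\mathcal O(\mu^{-1}).
\]
\end{lem}
\begin{proof}
Stirling's formula gives $\beta_j=\sqrt{2/(\pi j)}+\mathcal O(j^{-3/2})$ for $j\geq 1$. Hence, by the mean value theorem,
\[
\left|\beta_j-\sqrt{2/(\pi\mu)}\right|=\mathcal O\left((1+|j-\mu|)\mu^{-3/2}\right)\qquad\text{for } j\geq\mu/2.
\]
For $j<\mu/2$ the left-hand side is at most $1$. Take expectations, using $E|J-\mu|\leq\sqrt{2\mu}$ and Chebyshev's bound $P(J<\mu/2)\leq 8/\mu$.
\end{proof}

\section{Proofs}
Put $m=n-2$. For $a\in[k]^m$, let
\[
D(a)=d_{TV}\left(e_1+N(a^\delta),\,e_2+N(a^\delta)\right).
\]
Fix a player $i$ and her action, and let one opponent switch between two actions, which we may rename $1$ and $2$. Let $a$ be the profile of the remaining $m$ players. Averaged over her own tremble, the payoff of $i$ is some function $f\colon\mathbb Z^k\to[0,1]$ of the count vector of her opponents. Every such $f$ occurs, as the anonymous game with payoffs $f(N(\cdot_{-i}))$ shows. The switch has no effect when the opponent trembles, so it changes $g_i^\delta$ by
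\[
(1-\delta)\left|E[f(e_1+N(a^\delta))]-E[f(e_2+N(a^\delta))]\right|.
\]
Maximising over $f$ and $a$ gives
\begin{equation}\label{equation: total variation}
\lambda(n,k,\delta)=(1-\delta)\max_{a\in[k]^m}D(a).
\end{equation}

\subsection{Proof of Theorem~\ref{theorem: k=3}}
Fix $a\in[k]^m$. Call one of the $m$ players a \emph{coin} if she trembles and draws $1$ or $2$. Whatever $a$ is, the number $J$ of coins is $\mathrm{Binomial}(m,2\delta/k)$. Let $H$ be the number of coins that draw $1$, and let $R$ be the count vector of the players who are not coins.

The vector $R$ determines $J=m-|R|$, where $|\cdot|$ is the sum of the coordinates. Given $R$, the variable $H$ is $\mathrm{Binomial}(J,\frac12)$. Lemma~\ref{lemma: shift}, applied for each value of $R$, therefore gives
\[
d_{TV}\bigl((R,H+1),(R,H)\bigr)=E[\beta_J].
\]
The map
\[
\Phi(x,h)=x+he_1+(m+1-|x|-h)e_2
\]
sends $(R,H+1)$ to $e_1+N(a^\delta)$ and $(R,H)$ to $e_2+N(a^\delta)$. Hence $D(a)\leq E[\beta_J]$.

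If $a=(3,\ldots,3)$, then $R_1=R_2=0$. On pairs $(x,h)$ with $x_1=x_2=0$ the map $\Phi$ is injective, since the coordinates $1,3,\ldots,k$ of $\Phi(x,h)$ are $h,x_3,\ldots,x_k$. So equality holds for this profile, and \eqref{equation: total variation} becomes
\begin{equation}\label{equation: k=3}
\lambda(n,k,\delta)=(1-\delta)E[\beta_J],\qquad J\sim\mathrm{Binomial}(n-2,2\delta/k).
\end{equation}
By \eqref{equation: single}, this is the theorem. \qed

\subsection{Proof of Theorem~\ref{theorem: k=2}}
Let $r=\delta(1-\delta/2)$ and $P_j=P(S_j^r=0)$. For a profile $a$, let $X_a$ be the number of players who take action $1$ in $a^\delta$. It is a sum of independent Bernoulli variables with parameters $\delta/2$ or $1-\delta/2$. With two actions, a count vector of known total is determined by its first coordinate, so Lemma~\ref{lemma: shift} gives $D(a)=\max_tP(X_a=t)$. Let $M_m$ be the maximum of this quantity over $a\in[2]^m$. We show that
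\begin{equation}\label{equation: k=2}
P_{\lceil m/2\rceil}\leq M_m\leq\sqrt{P_{\lfloor m/2\rfloor}P_{\lceil m/2\rceil}}.
\end{equation}
Since $\lambda_n=(1-\delta)M_{n-2}$ by \eqref{equation: total variation}, the cases $m=2j-2$ and $m=2j-1$ are the two assertions of the theorem.

For either parameter, the difference of two independent copies of the Bernoulli variable is a step of $S^r$. Thus, for \emph{every} $b\in[2]^j$ and an independent copy $X_b'$ of $X_b$,
\[
\sum_sP(X_b=s)^2=P(X_b-X_b'=0)=P_j.
\]
Split $a=(b,c)$ into parts of lengths $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. The upper bound in \eqref{equation: k=2} is now the Cauchy--Schwarz inequality applied to
\[
P(X_a=t)=\sum_sP(X_b=s)P(X_c=t-s).
\]

For the lower bound let $j=\lceil m/2\rceil$, and take $b=(1,\ldots,1)$ and $c=(2,\ldots,2)$, both of length $j$. Then $X_c$ is distributed as $j-X_b'$, so $M_{2j}\geq P(X_{(b,c)}=j)=P_j$. Finally $M_m\geq M_{2j}$, because adding a player replaces the point probabilities by averages of them. \qed

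\subsection{Proof of Theorem~\ref{theorem:main}}
Both limits force $n\to\infty$. For $k\geq 3$, the variable $J$ in \eqref{equation: k=3} has mean $\mu=(1+o(1))\,2n\delta/k$ and variance at most $\mu$. Lemma~\ref{lemma: average} gives the first assertion.

For $k=2$, note that $r=\delta(1-\delta/2)$ lies in $[\delta/2,\frac12]$, so $nr\to\infty$. By \eqref{equation: pairs}, $P_j=E[\beta_{2J}]$, where $2J$ has mean $4jr$ and variance at most $8jr$. For $j=\lfloor m/2\rfloor$ and for $j=\lceil m/2\rceil$, Lemma~\ref{lemma: average} therefore gives
\[
P_j=\frac{1+o(1)}{\sqrt{2\pi jr}}=\frac{1+o(1)}{\sqrt{\pi nr}}.
\]
By \eqref{equation: k=2}, the same estimate holds for $M_m=\lambda(n,2,\delta)/(1-\delta)$. \qed

\subsection{Proof of Theorem~\ref{theorem: approximate nash}}
The following result is used only in this subsection.
\begin{thm*}[{\cite[Theorem 6.1]{azrieli-shmaya13}}]
An anonymous game with $k$ actions and Lipschitz constant at most $\lambda$ has a $2k\lambda$-Nash equilibrium in pure strategies.
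\end{thm*}
If $g$ is anonymous, so is $g^\delta$, which thus has a pure $2k\lambda(n,k,\delta)$-Nash equilibrium $a$. Payoffs lie in $[0,1]$, so deviating to an action earns at most $\delta$ more than deviating to its perturbation. Hence $a^\delta$ is a $(\delta+2k\lambda(n,k,\delta))$-Nash equilibrium of $g$.

If $kn^{-1/3}<1$, take $\delta=kn^{-1/3}$. Then $n\delta/k=n^{2/3}$, so Theorem~\ref{theorem:main} and the bound $\lambda\leq 1$ give $\lambda(n,k,\delta)=\mathcal O(n^{-1/3})$ uniformly in $k$, as required. Otherwise take $\delta=\frac12$ and $\epsilon=1$, for which every profile is an $\epsilon$-Nash equilibrium. \qed

\end{document}
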